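\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ngl}{\mathrm{negl}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Stable Iterative Algorithms With Tight Bounds on\\ Achievable Gradient Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An optimization algorithm is stable if a perturbation of size $\eps$ in its initial point or its objective moves its output by $O(\eps)$. For smooth strongly convex functions with condition number $\kappa$, there are two standard ways to be stable and reach constant accuracy. Gradient descent uses $O(\kappa)$ gradients. An accelerated method, run until its error is below $\eps$, uses $O(\sqrt\kappa\log(1/\eps))$. Whether the logarithm can be removed is an open question in the study of uniform stability and reproducibility. We prove that the better of these two methods is optimal up to a constant factor whenever $\log(1/\eps)\ge C\log^2\kappa$. The lower bound allows nonlinear, adaptive algorithms with unlimited memory. The proof extracts a sector multiplier from an arbitrary stable algorithm. It then shows that the algorithm's progress splits over groups of nearby queries, and that each group needs its own gradient evaluations.
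\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem $\min_{x\in\R^d}f(x)$, where $f$ is $m$-strongly convex, $\nabla f$ is $L$-Lipschitz, and only gradients can be measured. Write $\kappa=L/m$. Any two points satisfy the sector inequality
\begin{equation}\label{eq:sector}
\ip{\nabla f(x)-\nabla f(y)-m(x-y)}{L(x-y)-\nabla f(x)+\nabla f(y)}\ge0 .
\end{equation}
Lessard and Seiler~\cite{LS}, building on~\cite{LRP}, used robust control synthesis to find the best rate that this constraint can certify. Among linear time-invariant (LTI) algorithms of any order, it is the rate of gradient descent. Richer constraints certify acceleration~\cite{LS,SE}, and the resulting rate is optimal among all first-order methods~\cite{DT}.

Inequality~\eqref{eq:sector} also governs the \emph{difference} between two runs of an algorithm. The result of~\cite{LS} therefore suggests a conflict between speed and insensitivity to perturbations. Such insensitivity, called stability, underlies generalization bounds~\cite{HRS,CJY} and reproducibility~\cite{Ahn}. Gradient descent is stable, while Nesterov's method can amplify a perturbation exponentially~\cite{AK1}. Ahn et al.~\cite{Ahn} conjectured that optimal reproducibility rules out acceleration.

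Attia and Koren~\cite{AK2} and Zhang et al.~\cite{Zhang} found a way around the conflict. They solve a strongly convex problem so accurately that the path to its minimizer no longer matters. This costs a logarithmic factor, and Attia and Koren ask whether the factor can be removed. We know of no published lower bound for this problem beyond the classical $\Omega(\sqrt\kappa)$. Quadratics cannot supply one, because Chebyshev iteration is stable on them.

\paragraph{Main contributions.}
We show that the number of gradients needed for constant accuracy and stability at scale $\eps$ is
\begin{equation}\label{eq:main}
\Theta\bigl(\min\{\kappa,\ \sqrt\kappa\,\log(1/\eps)\}\bigr),
\end{equation}
provided $\log(1/\eps)\ge C\log^2\kappa$. As in~\cite{LS}, the bound is independent of the algorithm's memory. Unlike the bound in~\cite{LS}, it concerns actual behavior rather than certificates, and it assumes neither linearity nor time invariance.

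This answers the Euclidean case of the question in~\cite{AK2} negatively, and shows that the entire logarithm is needed. In the stated range, the methods of~\cite{AK2,Zhang} are optimal until their cost reaches that of gradient descent. For smaller $\eps$, the conclusion conjectured in~\cite{Ahn} holds.

Section~\ref{sec:prelim} collects tools and Section~\ref{sec:algo} states the results. Section~\ref{sec:oracle} constructs the hard instance, Section~\ref{sec:mult} derives a multiplier from stability, and Section~\ref{sec:gain} uses the multiplier to count gradients. Section~\ref{sec:general} treats algorithms that may depend on coordinates. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
The letters $c,C$ denote positive absolute constants. The class of $m$-strongly convex functions with $L$-Lipschitz gradient is $\F(m,L)$. A matrix $T$ is \emph{accretive} if $\re T=(T+T^*)/2\succeq0$. For $\Gamma\succeq0$, write $\Gamma(x,y)=x^{\mathsf T}\Gamma y$ and $\Gamma(x)=\Gamma(x,x)$.

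In the lower-bound proof, $\kappa$ is large and we rescale $f$ so that $L=1+5m$. We put $\mu=3m$ and
\[
\F_r=\F(\mu+\tfrac12-r,\ \mu+\tfrac12+r).
\]
Thus $\F_{1/2}=\F(\mu,\mu+1)$, $\F_{1/2+2m}=\F(m,L)$, and $\kappa=5+1/m$.

\paragraph{Interpolation.}
For a triple $p=(x,g,f)$, let $\tilde g=g-(\mu+\frac12)x$. Define
\[
I_r(p,p')=f-f'-\tfrac12\ip{g+g'}{x-x'}+\tfrac r4\norm{x-x'}^2-\tfrac1{4r}\norm{\tilde g-\tilde g'}^2 .
\]
The following is the interpolation theorem of Taylor, Hendrickx and Glineur in centered form.

\begin{prop}[\cite{THG}]\label{prop:interp}
Finitely many triples are the points, gradients and values of a function in $\F_r$ if and only if $I_r(p,p')\ge0$ for every ordered pair.
\end{prop}

Such data satisfy $\norm{\tilde g-\tilde g'}\le r\norm{x-x'}$. For $r'\ge r$, they also satisfy
\begin{equation}\label{eq:slack}
I_{r'}(p,p')\ge\tfrac14(r'-r)\norm{x-x'}^2 .
\end{equation}
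Function values cancel when $I_r$ is summed around a cycle. If only points and gradients are given, suitable values exist exactly when every simple cycle has a nonnegative sum; they are obtained as shortest-path potentials. This lets us combine gradients taken from different functions.

\begin{lem}\label{lem:glue}
Let $\varphi_1,\dots,\varphi_N\in\F_{1/2}$ and $\sigma=m/(32N)$. Suppose that
\[
\sup_x\norm{\nabla\varphi_j(x)-\nabla\varphi_k(x)}\le\sigma\norm{x_j-x_k}\qquad\text{for all }j,k.
\]
Then some $f\in\F_{(1+m)/2}$ has $\nabla f(x_k)=\nabla\varphi_k(x_k)$ for all $k$.
\end{lem}

\begin{proof}
Take a simple cycle through an index $j$, with steps $\Delta_i$ and length $l=\sum_i\norm{\Delta_i}$. If all gradients were those of $\varphi_j$, its sum would be at least $\frac m8\sum_i\norm{\Delta_i}^2$, by~\eqref{eq:slack}. The actual gradients differ from these by at most $\sigma l$. This lowers the $i$th term by at most $2\sigma l\norm{\Delta_i}+2\sigma^2l^2$. The total loss is at most $4\sigma l^2\le4\sigma N\sum_i\norm{\Delta_i}^2=\frac m8\sum_i\norm{\Delta_i}^2$.
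\end{proof}

\paragraph{Resolvents.}
The next estimate is a variant of the classical determinant bounds for dissipative operators~\cite{GK}. It allows $I+zT$ to be singular inside the disk.

\begin{lem}\label{lem:res}
There is an absolute constant $K_0\ge1$ with the following property. Let $T$ be accretive with $\rho\tr\re T\le32$. If $w$ is analytic on $|z|\le\rho$ and $\norm{(I+zT)w(z)}\le\beta$ there, then $\norm{w(z)}\le K_0\beta$ for $|z|\le\rho/2$.
\end{lem}

\begin{proof}
The function $\log\norm w$ is subharmonic. So it suffices to bound the area mean of $\log^+\norm{(I+zT)^{-1}}$ over $|z|\le\rho$ by an absolute constant.

For $\re z>0$, accretivity gives $\norm{(I+zT)^{-1}}\le|z|/\re z$. For $\re z<0$, the matrix $(I+zT)(I-\bar zT)^{-1}$ is a contraction. The norm of its inverse is thus at most the reciprocal of the modulus of its determinant. If $\theta_i$ are the eigenvalues of $T$, we get
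\[
\log^+\norm{(I+zT)^{-1}}\le\log\frac{|z|}{|\re z|}+\sum_i\log\frac{|1-\bar z\theta_i|}{|1+z\theta_i|}.
\]
The first term has bounded mean. The term for an eigenvalue $\theta$ equals
$\frac12\log\bigl(1+4|\re z|\re\theta/|1+z\theta|^2\bigr)$.
If $|\theta|\le1/(2\rho)$, this is at most $8\rho\re\theta$. Otherwise, the triangle inequality bounds the term by
\[
\frac{2\re(1/\theta)}{|z+1/\theta|}\le\frac{8\rho^2\re\theta}{|z+1/\theta|},
\]
whose mean is at most $16\rho\re\theta$. Finally, $\sum_i\re\theta_i=\tr\re T$.
\end{proof}

\section{Algorithms as control systems}\label{sec:algo}

An algorithm starts from $x_0$, evaluates $g_k=\nabla f(x_k)$ for $k=1,\dots,N$, and returns $\hat x$. It is \emph{coordinate-free} if each query and the output equal $x_0$ plus a linear combination of earlier gradients, with coefficients that are arbitrary functions of the inner products of those gradients. This includes the LTI algorithms of~\cite{LS}, time-varying methods, and methods with gradient-based stepsizes or restarts. Such an algorithm is defined in every dimension, and its guarantees are required in every dimension.

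Call $(f,x_0)$ \emph{valid} if $f\in\F(m,L)$ and $\norm{x_0-x^\star}\le1$. An algorithm is \emph{accurate} if $\norm{\hat x-x^\star}\le1/50$ on every valid instance. It is $(S,\eps)$-\emph{stable} if its outputs on two valid instances are at most $S\eps$ apart whenever the instances are related as follows. We treat each relation separately.
\begin{itemize}
\item \emph{Initial perturbation:} $(f,x_0)$ and $(f,x_0')$, with $\norm{x_0-x_0'}\le\eps$.
\item \emph{Linear perturbation:} $(f,x_0)$ and $(f+\ip a\cdot,x_0)$, with $\norm a\le m\eps$.
\end{itemize}

\begin{thm}\label{thm:main}
Let $\kappa\ge2$, $S\ge1$, and $\Lambda=\log(1/\eps)\ge C\log^2\kappa$. An accurate algorithm must have
\begin{equation}\label{eq:lower}
N\ge c\min\Bigl\{\frac{\kappa}{S^2},\ \frac{\sqrt\kappa\,\Lambda}{S}\Bigr\}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] It is coordinate-free and $(S,\eps)$-stable under at least one of the two perturbations.
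\item[(b)] It is $(S,\eps)$-stable under initial perturbation in $\R^d$, where $d\ge d_0(\kappa,S,\eps,R_0)$, and the displacements $x_k-x_0$ and $\hat x-x_0$ are arbitrary Borel functions of earlier gradients with norm at most $R_0$.
\end{enumerate}
Conversely, an accurate coordinate-free algorithm with $N\le C\min\{\kappa,\sqrt\kappa\Lambda\}$ is $(2,\eps)$-stable under both perturbations.
\end{thm}

The upper bound is known. A gradient step of size $1/L$ is $(1-1/\kappa)$-Lipschitz, so $\lceil4\kappa\rceil$ steps are accurate and $(1,\eps)$-stable. Nesterov's method reaches distance $\eps/2$ from $x^\star$ in $O(\sqrt\kappa\log(\kappa/\eps))$ steps~\cite{Nes}, and either perturbation moves $x^\star$ by at most $\eps$.

The theorem also applies without strong convexity. Recall that the uniform stability of a learning algorithm is the largest change in the value of any loss at its output when one training loss is replaced.

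\begin{cor}\label{cor}
Fix $S\ge1$, let $T$ be large, and consider coordinate-free algorithms.
\begin{enumerate}
\item[(i)] Suppose $f(\hat x)-f^\star\le T^{-2}$ for every convex $1$-smooth $f$ with $\norm{x_0-x^\star}\le1$. Suppose that moving $x_0$ by at most $\eps$ moves $\hat x$ by at most $S\eps$. If $\log(1/\eps)\ge C\log^2T$, then $N=\Omega_S(T\min\{T,\log(1/\eps)\})$.
\item[(ii)] Consider averages of $n$ convex, $1$-smooth, $1$-Lipschitz losses on the unit ball about $x_0$, accessed through gradients of the average. Suppose the optimization error is at most $T^{-2}$ and the uniform stability is at most $ST^2/n$. If $\log n\ge C\log^2T$, then $N=\Omega_S(T\min\{T,\log n\})$.
\end{enumerate}
\end{cor}

\begin{proof}
Restrict to $\F(m,L)$ with $m=5000/T^2$. The error bound then implies accuracy. For (i), take $L=1$. For (ii), take $L=1/4$ and $\eps=1/(nm)$. Use $n-1$ copies of $\frac n{n-1}f$ and one further loss, either $0$ or $\ip{na}\cdot$. Testing uniform stability on linear losses shows that the algorithm is $(5000S,\eps)$-stable under linear perturbation.
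\end{proof}

For a sufficiently large constant $S$, both bounds are attained by gradient descent or by the regularized methods of~\cite{Zhang,AK2}.

\paragraph{Loop transformation.}
We turn to the lower bound. Take $x_0=0$ and, at the cost of one query, $x_1=0$. Since $N\ge1$, we may assume that $\kappa$ is large, $S^2\le\kappa$, and $N\le\kappa$. Write $g_k=\mu x_k+u_k$. A run of a coordinate-free algorithm has the form
\begin{equation}\label{eq:loop}
x_k=-\sum_{j<k}H_{kj}u_j,\qquad \hat x=-\sum_jb_ju_j .
\end{equation}
We allow any player who announces row $k$ of $H$ after seeing $u_1,\dots,u_{k-1}$. Once the run is over, $(H,b)$ is a fixed linear system. It acts in the same way on every coordinate, so one run can test it on many inputs.

\section{A hierarchical oracle}\label{sec:oracle}

\paragraph{Parameters.}
We use a small absolute constant $\gamma$, fixed in Section~\ref{sec:gain}, and a large absolute constant $K$. Put
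\[
\ell_i=(1-\gamma)^i\min\{\gamma\Lambda/20,\sqrt\kappa\},\qquad
\delta_i=\kappa^{-K}e^{-\ell_i},\qquad A_0=1,\quad A_{i+1}=\delta_i^3A_i .
\]
Let $M$ be the least integer with $\ell_{M-1}\le\kappa^{-1/2}$. Set $n_0=2N^3+1$ and $\varsigma=\frac14n_0^{-(M+1)/2}$. We have $M=O(\log\kappa)$ and $\sum_i\ell_i\le\Lambda/20$. So the hypothesis on $\Lambda$ gives
\begin{equation}\label{eq:budget}
\eps\le\varsigma\prod_{i=0}^M\delta_i^{10}.
\end{equation}
We write $\ngl$ for any quantity of size at most $\kappa^{-K+O(1)}$, where $O(1)$ does not depend on $K$. We take $K$ large enough that every such quantity below is at most $\kappa^{-2}$.

\paragraph{Fixed parts.}
The oracle acts on an orthogonal sum $E$ of three fixed parts and a family of copies.
\begin{itemize}
\item Part I is one coordinate, with answer $u=-m/2$. Its minimizer is $1/6$.
\item Part II is one coordinate, with $u=-m/2+\psi(x)$ and $\psi(x)=m\min\{1,(6x-\frac14)_+\}$. Its minimizer is $1/12$.
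\item Part III has coordinates $n=0,\dots,N$, with gradients $(\mu+n/N)(x^{(n)}-o^{(n)})$, where $o^{(n)}=m/(16N)$. Extend $o$ by zero to a vector in $E$.
\end{itemize}

\paragraph{Copies and cells.}
There is one copy for each $(s_0,\dots,s_M)\in\{0,\dots,n_0-1\}^{M+1}$. We describe a copy in its own units; its positions and answers are multiplied by $\varsigma$ in $E$. Its coordinates are divided into levels $0,\dots,M+1$. Level $0$ is one coordinate and follows the rule of Part II.

For $i\le M$, cut every coordinate axis of level $i$ at the points $\delta_iA_i(s_i/n_0+\mathbb Z)$. Two query indices belong to the same \emph{level-$i$ cell} if their positions lie in the same grid box at each of the levels $0,\dots,i$. A cell is a set of indices. For $i\ge1$, it is contained in a unique level-$(i-1)$ cell, its \emph{parent}.

Level $j\ge1$ consists of blocks isomorphic to $\R^N$, each with basis $e_0,\dots,e_{N-1}$. For each level-$(j-1)$ cell $Z$ there is a block labeled $(Z,Z)$. If $Z$ has a parent $P$, there is a second block labeled $(P,Z)$. Blocks are assigned when their cells first appear, so $2N$ blocks suffice. A block $(U,Z)$ is \emph{active} at query $k$ if $k\in U$.

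Let $J$ be tridiagonal with diagonal $\frac12$ and off-diagonal entries $-\frac14$, so $0\preceq J\preceq I$. This is the usual chain matrix~\cite{Nes}. Let $x_k^{\rm act}$ collect the positions in the active blocks of level $j$. The answer is zero in inactive blocks. In an active block $(U,Z)$, it is
\begin{equation}\label{eq:block}
u_k=\chi_kJx_k+A_j\one_Z(k)e_0,\qquad
\chi_k=\min\Bigl\{1,\frac{\kappa^KA_j}{\norm{J^{1/2}x_k^{\rm act}}}\Bigr\}.
\end{equation}
The factor $\chi_k$ is shared by all blocks of the level.

A copy \emph{fails} when, at some level $i\le M$, a coordinate of a query is at distance less than $\delta_iA_i/(2n_0)$ from a cut. From that query onward, the copy answers using one fixed function in $\F_{(1+m)/2}$ that interpolates its earlier data. If there are no earlier data, it answers $u=0$. The next lemma shows that this is possible.

\begin{lem}\label{lem:oracle}
For every player, the data $(x_k,g_k)$ come from a function $f_0\in\F_{(1+m)/2}$ that is a direct sum of the three fixed parts and one function per copy. Moreover, $\norm{g_1}\le m$, and at least one copy never fails.
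\end{lem}

\begin{proof}
Consider one copy before it fails. Rule~\eqref{eq:block} is the gradient of a linear function plus a Huber function of $\norm{J^{1/2}x^{\rm act}}$. This function is convex and $1$-smooth, and its gradient has norm at most $3\kappa^KA_j$. It depends on $k$ only through the level-$(j-1)$ cell of $k$. Blocks assigned after time $k$ do not affect the answer, since $x_k$ vanishes in them.

Summing over levels and adding $\frac\mu2\norm x^2$ gives $g_k=\nabla\varphi_k(x_k)$ with $\varphi_k\in\F_{1/2}$. If $k$ and $k'$ share all their cells, then $\varphi_k=\varphi_{k'}$. If their cells first differ at level $i$, then
\[
\norm{x_k-x_{k'}}\ge\delta_iA_i/n_0,\qquad
\sup_x\norm{\nabla\varphi_k(x)-\nabla\varphi_{k'}(x)}\le12\kappa^K\delta_i^3A_i .
\]
Lemma~\ref{lem:glue} now provides the interpolant.

At $x_1=0$, Parts I and II each have gradient of norm $m/2$. Part III has norm at most $m/4$, as do all the copies together. Hence $\norm{g_1}\le m$.

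Finally, fix the completed matrix $H$ and run the copy rules without the failure test. The level-$i$ positions depend only on $H$ and $s_0,\dots,s_{i-1}$. They consist of at most $2N^3$ numbers, and each number rules out at most one value of $s_i$. Choosing $s_0,\dots,s_M$ in order gives a copy that never triggers the test.
\end{proof}

Since $\norm{g_1}\le m$, the instance $(f_0,0)$ is valid. An accurate algorithm therefore satisfies
\begin{equation}\label{eq:acc}
|\hat x^{\rm I}-\tfrac16|\le\tfrac1{50},\qquad|\hat x^{\rm II}-\tfrac1{12}|\le\tfrac1{50}.
\end{equation}
From now on, cells and blocks refer to one copy that never fails.

\section{Sector multipliers from stability}\label{sec:mult}

We compare the run with a mirror image of itself. To treat both perturbations together, define
\[
(X_k,G_k,\hat X,\pi)=
\begin{cases}
(x_k-o,\ g_k,\ \hat x-o,\ o)&\text{for initial perturbation},\\
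(x_k,\ g_k-g_1,\ \hat x,\ g_1/m)&\text{for linear perturbation}.
\end{cases}
\]
The triples $p_k=(X_k,G_k,f_k)$ take their values from $f_0(o+\cdot)$ in the first case and from $f_0-\ip{g_1}\cdot$ in the second. Put $W_k=G_k-\mu X_k$ and
\[
q_k(\Gamma)=m\Gamma(X_k)+\Gamma(X_k,W_k)-\Gamma(W_k).
\]
Call a matrix $\Gamma\succeq0$ on $E$ \emph{feasible} if $\tr\Gamma\le(m/8)^2$, $4\Gamma(\pi)\le\eps^2$, and $q_k(\Gamma)\ge0$ for every $k$.

\begin{lem}\label{lem:mirror}
For each feasible $\Gamma$, there is a reflection $R$ of $E\oplus E$ with $\ip x{Rx'}=\ip x{x'}-2\Gamma(x,x')$ for $x,x'\in E$. Writing $Rp_j=(RX_j,RG_j,f_j)$, we have
\begin{equation}\label{eq:cross}
I_{1/2+2m}(p_k,Rp_j)\ge\tfrac m2\Gamma(X_k)\qquad\text{for all }j,k.
\end{equation}
Consequently, one function $F\in\F(m,L)$ interpolates all the triples $p_k$ and $Rp_k$.
\end{lem}

\begin{proof}
Take $R=I-2\Pi$, where $\Pi$ is the orthogonal projection
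\[
\Pi=\begin{bmatrix}\Gamma&(\Gamma-\Gamma^2)^{1/2}\\(\Gamma-\Gamma^2)^{1/2}&I-\Gamma\end{bmatrix}.
\]
For $x\in E$, we have $\norm{\Pi x}^2=\Gamma(x)\le(m/8)^2\norm x^2$. Put $r=\frac12+2m$, $y_k=\Pi X_k$, and $v_k=\Pi(W_k-\frac12X_k)$. The condition $q_k\ge0$ gives $\norm{v_k}\le(\frac12+m)\norm{y_k}$. Expanding $I_r$ yields
\[
I_r(p_k,Rp_j)=I_r(p_k,p_j)+\tfrac1r\ip{ry_k-v_k}{ry_j+v_j}.
\]
Let $\Delta=\norm{X_k-X_j}$. By~\eqref{eq:slack}, the first term is at least $m\Delta^2/4$. With $j$ replaced by $k$, the second is at least $m\norm{y_k}^2$. That replacement changes it by at most $\frac m2\norm{y_k}\Delta$. This proves~\eqref{eq:cross}. The other ordered pairs follow by applying $R$ or from Lemma~\ref{lem:oracle}, so Proposition~\ref{prop:interp} applies.
\end{proof}

The main work is the following statement, which refers only to the completed run.

\begin{prop}\label{prop:core}
Suppose~\eqref{eq:acc} holds and $4\Gamma(\hat X)\le S^2\eps^2$ for every feasible $\Gamma$. Then~\eqref{eq:lower} holds.
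\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take a feasible $\Gamma$ and its function $F$. For initial perturbation, run the algorithm on $F(\cdot-o)$ from $0$ and from $o-Ro$. For linear perturbation, run it from $0$ on $F+\ip{g_1}\cdot$ and on $F+\ip{Rg_1}\cdot$. All these instances are valid because $\norm{g_1}\le m$. The perturbations are allowed because $4\Gamma(\pi)\le\eps^2$.

In each case, the first run sees the gradients $g_k$. The algorithm is coordinate-free, so by induction the second sees $Rg_k$. The outputs differ by $\hat X-R\hat X$, whose squared norm is $4\Gamma(\hat X)$. Stability thus gives the hypothesis of Proposition~\ref{prop:core}.
\end{proof}

\paragraph{The multiplier.}
Assume the hypotheses of Proposition~\ref{prop:core}, and put $\eps_1=4S\eps/m$. By scaling, every $\Gamma\succeq0$ with all $q_k(\Gamma)\ge0$ satisfies $\Gamma(\hat X)\le S^2\Gamma(\pi)+\eps_1^2\tr\Gamma$.

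These constraints have a Slater point $\Gamma_0$. For linear perturbation, take $\Gamma_0=I$. Since $f_0\in\F_{(1+m)/2}$, either $q_k(I)>0$, or $X_k=G_k=0$ and the constraint is vacuous. For initial perturbation, let $\Gamma_0$ project onto Part III. There, $X_k^{(n)}=-o^{(n)}\mathsf p_k(n/N)$, where
\begin{equation}\label{eq:poly}
\mathsf p(\lambda)=(I+\lambda H)^{-1}(I-\mu H)\one .
\end{equation}
Each $\mathsf p_k$ has degree less than $N$ and equals $1$ at $-\mu$. Hence $q_k(\Gamma_0)\ge m\Gamma_0(X_k)>0$.

Lagrange duality now gives weights $\tau_k\ge0$ such that
\begin{equation}\label{eq:cert}
\Gamma(\hat X)+\sum_k\tau_kq_k(\Gamma)\le S^2\Gamma(\pi)+\eps_1^2\tr\Gamma\qquad\text{for all }\Gamma\succeq0 .
\end{equation}
For vectors indexed by queries, we henceforth use $\ip v{v'}=\sum_k\tau_kv_k^*v'_k$ and its seminorm. We write $\tau(Z)=\sum_{k\in Z}\tau_k$.

Let $D$ be a complex linear functional on $E$ with $D\pi=0$. We call $v=(Du_k)_k$ a \emph{test vector} of \emph{cost} $\norm D$. By~\eqref{eq:loop}, $(Dx_k)_k=-Hv$. Taking $\Gamma(x)=|Dx|^2$ in~\eqref{eq:cert} gives
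\begin{equation}\label{eq:pass}
|b^{\mathsf T}v|^2+m\norm{Hv}^2\le\re\ip v{Hv}+\norm v^2+\eps_1^2\norm D^2 .
\end{equation}

\paragraph{Discussion.}
Inequality~\eqref{eq:cert} is a finite-horizon sector certificate with time-varying weights. It is analogous to algebraic stability of Runge--Kutta methods~\cite{BB,Cr}. Its error term is essential. An algorithm may solve implicit equations by an unstable inner iteration, and the weights may ignore every query of that iteration except the last. The next section bounds the progress such inner iterations can buy. Our cells are an approximate version of the partitions used to merge coincident Runge--Kutta stages~\cite{HS}.

\section{Bounding the gain of a cell}\label{sec:gain}

A level-$0$ cell $Z$ is \emph{live} if $\tau(Z)\ge\delta_0^4$ and, for linear perturbation, $1\notin Z$. A level-$i$ cell $Z$ with parent $P$ is live if $P$ is live and $\tau(Z)\ge\delta_i^4\tau(P)$. Every live cell has weight at least $\nu=\prod_{i=0}^M\delta_i^4$. Define the \emph{gain} of a live cell by
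\[
a(Z)=\frac{\En(\one_Z)}{\tau(Z)},\qquad\En(v)=\re\ip v{(H+2I)v}.
\]
We will prove that every live level-$i$ cell satisfies
\begin{equation}\label{eq:gain}
a(Z)\le\omega_i(|Z|),\qquad\omega_i(n)=200\,(n+n^2/\ell_i^2).
\end{equation}
We will then show that accuracy requires a total gain of order $\kappa/S^2$.

\paragraph{Test vectors from the chains.}
Take a level-$j$ block $(U,Z)$, with $1\notin U$ in the case of linear perturbation. Let $\mathsf U_n$ be the Chebyshev polynomials of the second kind. In the units of the copy, set
\[
D_\lambda e_n=\mathsf U_n(1-2\lambda)/A_j\qquad(n<|U|),
\]
and let $D_\lambda$ vanish on all other coordinates. Then $D_\lambda\pi=0$.

Only queries in $U$ advance this chain. Their positions in the block therefore lie in the span of $e_0,\dots,e_{|U|-2}$, where $D_\lambda J=\lambda D_\lambda$. So the test vector $v$ vanishes outside $U$, and
\begin{equation}\label{eq:test}
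y=-Hv,\qquad v_k=\one_Z(k)+\lambda\chi_ky_k\quad(k\in U).
\end{equation}
Both $v$ and $y$ are polynomials in $\lambda$. Taking $\lambda=0$ shows that cell indicators are test vectors.

We have $|\mathsf U_n(1-2\lambda)|\le(n+1)e^{2n\sqrt{|\lambda|}}$. We use only values of $\lambda$ with
\begin{equation}\label{eq:range}
2|U|\sqrt{|\lambda|}\le\ell_j .
\end{equation}
Then $\norm{D_\lambda}\le N^{3/2}e^{\ell_j}/A_j$ in the units of the copy. Rule~\eqref{eq:block} is bounded by $3\kappa^KA_j$ and is $1$-Lipschitz within a cell. Hence, for $j\le M$,
\begin{equation}\label{eq:flat}
\max_k|v_k|\le\kappa^{O(1)}/\delta_j,\quad\text{and $v$ and $y$ vary by $\ngl$ on each level-$j$ cell.}
\end{equation}

The vectors used below are sums of $O(N)$ such test vectors and $O(N)$ indicators with coefficients at most $\kappa^{O(1)}/\delta_0$, or are read directly from one or two coordinates. Their cost is at most $\kappa^{O(1)}/(\delta_0\varsigma A_{M+1})$. By~\eqref{eq:budget}, $\eps_1$ times this cost is $\ngl\sqrt\nu$. Thus~\eqref{eq:pass} gives
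\begin{equation}\label{eq:crude}
\norm{Hv}+|b^{\mathsf T}v|\le\kappa^{O(1)}\norm v+\ngl\sqrt\nu .
\end{equation}
If $v$ is a combination of live indicators from one level, its coefficients are at most $\norm v/\sqrt\nu$. The error term in~\eqref{eq:pass} is then at most $\norm v^2$, so
\begin{equation}\label{eq:psd}
\En(v)\ge|b^{\mathsf T}v|^2+m\norm{Hv}^2 .
\end{equation}
On this span, $\sqrt\En$ is a seminorm and $\norm{Hv}\le(1/m+2)\norm v$. In particular, $0\le a(Z)\le\kappa$.

Let $P$ be live. Split $\one_P$ over its children, and remove those that are not live using~\eqref{eq:crude}. The triangle inequality for $\sqrt\En$ gives
\begin{equation}\label{eq:split}
a(P)\le\Bigl(\sum_{Z\text{ live child}}\sqrt{a(Z)\,\tau(Z)/\tau(P)}\Bigr)^2+\ngl .
\end{equation}

\paragraph{Cells that do not split.}
The difficult case for~\eqref{eq:split} is a child holding almost all the weight. Its indicator is then nearly an eigenvector. A large eigenvalue would produce a pole near zero, and the chain shows that too few queries were made to approximate that pole. Fix
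\[
\gamma_0=1/(16K_0^4),\qquad\gamma=\gamma_0^2/64 .
\]

\begin{lem}\label{lem:key}
Let $P$ be a live level-$i$ cell, with $j=i+2\le M$. Suppose~\eqref{eq:gain} holds at level $j$, and put $t=\omega_j(|P|)$. If a child $Z$ has $\tau(Z)\ge(1-\gamma_0)\tau(P)$, then $a(Z)\le t/4$.
\end{lem}

\begin{proof}
Divide the inner product by $\tau(P)$, so that $\norm{\one_P}=1$. Since $\tau(P)\ge\nu$, the error in~\eqref{eq:crude} becomes $\ngl$. Note that $200\le t\le\kappa^{O(1)}$. The factors $\chi_k$ below are those of level $j$.

\emph{Step 1: clipping has little weight.}
Apply~\eqref{eq:pass} to each coordinate of each block $(Z',Z')$ and $(P,Z')$, where $Z'$ is a child of $P$, and add the results. These blocks are inactive outside $P$. For $k\in P$, the answer is $u_k=\chi_kJx_k^{\rm act}+d_k$ with $|d_k|=\sqrt2A_j$, where $|\cdot|$ is the Euclidean norm in these blocks. Since $0\preceq\chi_kJ\preceq I$,
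\[
-u_k^{\mathsf T}x_k+|u_k|^2\le3|d_k||x_k|+|d_k|^2 .
\]
Cauchy--Schwarz then bounds the weighted mean of $|x_k|^2$ on $P$ by $\kappa^{O(1)}A_j^2$. If one index of a level-$j$ cell has $\chi_k<1$, all its indices have $|x_k|\ge\kappa^KA_j/2$. The indicator of the union of such cells in $P$ therefore has norm $\ngl$.

\emph{Step 2: compress to cells.}
For $U\in\{P,Z\}$, let $V_U$ be spanned by the indicators of the live level-$j$ cells in $U$. Choose one index in each of these cells. For a vector $v$, let $\bar v\in V_U$ take the value of $v$ at the chosen index on each cell. Let $H_U$ be the orthogonal compression of $H$ to $V_U$. Viewing $\bar\chi$ as a diagonal matrix, put
\[
B_U=\bar\chi^{1/2}H_U\bar\chi^{1/2},\qquad T_U=B_U+2I .
\]
By~\eqref{eq:psd}, $T_U=\bar\chi^{1/2}(H_U+2I)\bar\chi^{1/2}+2(I-\bar\chi)$ is accretive. The hypothesis at level $j$ and superadditivity of $\omega_j$ give $\tr\re T_U\le t+2|P|\le2t$. So Lemma~\ref{lem:res} applies with $\rho=16/t$.

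\emph{Step 3: build an analytic approximate resolvent.}
Let $(U,s)$ be $(Z,\one_Z)$ or $(P,\one_{P\setminus Z})$. We claim there is an analytic $V_U$-valued function $w$ such that
\begin{equation}\label{eq:approx}
(I+zT_U)w(z)=\bar s+e(z),\qquad\norm{e(z)}\le\ngl\quad(|z|\le\rho),\qquad w(0)=\bar s .
\end{equation}
Use the block $(Z,Z)$ in the first case. In the second, add the test vectors of the blocks $(P,Z')$ with $Z'\ne Z$. Because the blocks share $\chi$, we obtain~\eqref{eq:test} with $s$ in place of $\one_Z$. For $|\lambda|\le20/t$, condition~\eqref{eq:range} holds, since $t\ge200|P|^2/\ell_j^2$.

The level-$j$ cells in $P$ that are not live have relative weight at most $2N\delta_j^4$. So~\eqref{eq:flat} gives $\norm{v-\bar v}\le\ngl$. It also shows that $\bar y$ is within $\ngl$ of the projection of $y$ onto $V_U$. By~\eqref{eq:crude}, $\norm{\bar y+H_U\bar v}\le\ngl$.

Set $w_0(\lambda)=\bar s+\lambda\bar\chi^{1/2}\bar y$. Using $\bar v=\bar s+\lambda\bar\chi\bar y$, we compute
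\[
(I+\lambda B_U)w_0=\bar s+\lambda\bar\chi^{1/2}(\bar y+H_U\bar v)-\lambda\bar\chi^{1/2}H_U(I-\bar\chi^{1/2})\bar s .
\]
The last term is $\ngl$ by Step 1. Now $w(z)=(1+2z)^{-1}w_0(z/(1+2z))$ satisfies~\eqref{eq:approx}, because $|z/(1+2z)|\le20/t$.

\emph{Step 4: find an approximate eigenvector.}
Take $(U,s)=(P,\one_{P\setminus Z})$. Since $\norm{\bar s}\le\sqrt{\gamma_0}$, Lemma~\ref{lem:res} bounds $w$ by $K_0\sqrt{\gamma_0}+\ngl$ on $|z|\le\rho/2$. Differentiating~\eqref{eq:approx} gives $T_P\bar s=e'(0)-w'(0)$. By Cauchy's estimate,
\[
\norm{T_P\bar s}\le\tfrac18K_0t\sqrt{\gamma_0}+\ngl .
\]
Next apply~\eqref{eq:flat} to the level-$(i+1)$ block $(P,P)$ with $\lambda=0$. It shows that $H\one_P$ is constant on $Z$ up to $\ngl$. Call this real constant $\alpha-2$. By~\eqref{eq:crude}, $|\alpha|\le\kappa^{O(1)}$.

Step 1 and~\eqref{eq:crude} show that the restriction of $T_P\bar\one_P$ to $Z$ is $\alpha\bar\one_Z+\ngl$. Since $T_Z$ is the compression of $T_P$ and $\bar\one_Z=\bar\one_P-\bar s$, we obtain
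\begin{equation}\label{eq:eig}
T_Z\bar\one_Z=\alpha\bar\one_Z+r,\qquad\norm r\le\tfrac18K_0t\sqrt{\gamma_0}+\ngl .
\end{equation}
The same estimates show that the Rayleigh quotient of $T_Z$ at $\bar\one_Z$ is $a(Z)+\ngl$. Also $\norm{\bar\one_Z}\ge3/4$. Hence $|\alpha-a(Z)|\le t/8$.

\emph{Step 5: exclude the pole.}
Suppose $a(Z)>t/4$. Then $0<1/\alpha\le\rho/2$. Take $w$ from~\eqref{eq:approx} for $(U,s)=(Z,\one_Z)$, and set
\[
w_1(z)=\bar\one_Z-(1+\alpha z)w(z).
\]
By~\eqref{eq:eig}, $(I+zT_Z)w_1(z)=zr-(1+\alpha z)e(z)$. Its norm is at most $2K_0\sqrt{\gamma_0}+\ngl$ on $|z|\le\rho$. Lemma~\ref{lem:res} gives
\[
\tfrac34\le\norm{\bar\one_Z}=\norm{w_1(-1/\alpha)}\le2K_0^2\sqrt{\gamma_0}+\ngl=\tfrac12+\ngl,
\]
a contradiction.
\end{proof}

\begin{lem}\label{lem:induct}
Every live cell satisfies~\eqref{eq:gain}.
\end{lem}

\begin{proof}
We use downward induction on the level. At levels $M-1$ and $M$, we have $a(Z)\le\kappa\le\omega_i(1)$. Let $P$ be live at level $i\le M-2$, and put $t=\omega_{i+2}(|P|)$. Then
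\[
\omega_i(|P|)\ge(1-\gamma)^4t\ge(1-4\gamma)t .
\]
By induction, any collection of live children containing at most a fraction $\theta$ of the indices of $P$ has total gain at most $\theta t$. There are three cases.

First, suppose some child has at least a fraction $1-\gamma_0$ of the weight. Lemma~\ref{lem:key}, \eqref{eq:split} and Cauchy--Schwarz give $a(P)\le(\frac12+\sqrt{\gamma_0})^2t+\ngl\le(1-4\gamma)t$.

Second, suppose no child has that much weight, but one contains at least $(1-4\gamma)|P|$ indices. Then~\eqref{eq:split} gives
\[
a(P)\le\bigl(\sqrt{1-\gamma_0}+\sqrt{4\gamma}\bigr)^2t+\ngl\le(1-\gamma_0/4)t+\ngl\le(1-4\gamma)t .
\]

In the remaining case, every child contains fewer than $(1-4\gamma)|P|$ indices. Then
\[
a(P)\le\sum_Za(Z)+\ngl\le200\Bigl(|P|+\frac{(1-4\gamma)|P|^2}{(1-\gamma)^2\ell_i^2}\Bigr)+\ngl\le\omega_i(|P|).
\]
The last step uses $(1-4\gamma)/(1-\gamma)^2\le1-2\gamma$ and $\ell_i^2\le\kappa$.
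\end{proof}

\paragraph{The gain required by accuracy.}

\begin{lem}\label{lem:root}
The gains of the live level-$0$ cells sum to at least $c/(S^2m)$.
\end{lem}

\begin{proof}
Let $Y=\{k:x_k^{\rm II}\ge1/48\}$, and suppose first that $\tau(Y)\le CS^2/m$. The vector $v_k=\psi(x_k^{\rm II})$ is a test vector, being the difference of the answers in Parts II and I. By~\eqref{eq:acc},
\[
b^{\mathsf T}v=\hat x^{\rm I}-\hat x^{\rm II}\ge1/24 .
\]
Level $0$ of the copy has the same positions as Part II. Every level-$0$ cell meeting the support of $v$ therefore lies in $Y$ and omits the index $1$.

Let $\bar v$ take one value of $v$ on each live level-$0$ cell and vanish elsewhere. Then $\norm{v-\bar v}\le\ngl$, so~\eqref{eq:crude} gives $|b^{\mathsf T}\bar v|\ge1/25$. Using~\eqref{eq:psd} and $|\bar v_k|\le m$,
\[
\frac1{625}\le\En(\bar v)\le m^2\Bigl(\sum_{Z\subseteq Y}\sqrt{a(Z)\tau(Z)}\Bigr)^2\le m^2\tau(Y)\sum_Za(Z),
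\]
where both sums run over live level-$0$ cells. This proves the claim under the assumption on $\tau(Y)$.

For linear perturbation, that assumption always holds. Let $\Gamma$ in~\eqref{eq:cert} project onto Part II. Then $q_k\ge m(x_k^{\rm II})^2$, so $m\sum_k\tau_k(x_k^{\rm II})^2\le S^2$.

For initial perturbation, it remains to treat $\norm\one^2\ge8S^2/m$. Apply~\eqref{eq:cert} to coordinate $n=0$ of Part III. By~\eqref{eq:poly}, $m\norm{\one-\mu H\one}^2\le2S^2$. Hence $\norm{\one-\mu H\one}\le\norm\one/2$, which gives $\En(\one)\ge\norm\one^2/(2\mu)$. Splitting $\one$ over the level-$0$ cells as in~\eqref{eq:split} yields $\sum_Za(Z)\ge1/(6m)-\ngl$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Lemmas~\ref{lem:induct} and~\ref{lem:root} give $c\kappa/S^2\le N+N^2/\ell_0^2$. Substituting $\ell_0=\min\{\gamma\Lambda/20,\sqrt\kappa\}$ proves~\eqref{eq:lower}.
\end{proof}

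\paragraph{Discussion.}
The two terms in~\eqref{eq:gain} correspond to the two optimal methods. With $n$ gradients, explicit steps buy a gain of order $n$. One implicit step, solved to precision $e^{-\ell}$, buys a gain of order $n^2/\ell^2$. Lemma~\ref{lem:induct} shows that combining explicit and implicit steps cannot improve the order of this sum.

\section{General deterministic algorithms}\label{sec:general}

We now prove Theorem~\ref{thm:main}(b). Such an algorithm need not respond to reflected gradients with reflected queries. We randomize the resisting oracle of~\cite{NY} to find two runs that are nearly mirror images. Suppose that $N$ is below the bound of Proposition~\ref{prop:core} with $2S$ in place of $S$. All choices made by the oracle can be taken to be Borel.

\paragraph{Embedding the oracle.}
Let $\mathbf Z$ be a $d\times\dim E$ matrix with independent $\mathcal N(0,1/d)$ entries. We build an isometry $\Phi:E\to\R^d$, initially defined only on the span of the answers already given.

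Project the displacement $\mathbf x_k$ of the $k$th query onto the current range of $\Phi$. Submit its preimage $x_k$ to the oracle, using least-norm coefficients in~\eqref{eq:loop}. If $u_k$ supplies a new Gram--Schmidt direction, take the next column of $\mathbf Z$ and orthonormalize it against the range of $\Phi$ and all queries so far. Let this be the image of the new direction. Answer $\mu\mathbf x_k+\Phi u_k$. Project the output in the same way, and then extend $\Phi$ to all of $E$, orthogonalizing against the output too.

Each query, and the output, now has the form $\Phi x+\mathbf j$ with $\mathbf j\perp\Phi E$. The answers are gradients of
\[
f_0(\Phi^{\mathsf T}\mathbf x)+\tfrac\mu2\norm{(I-\Phi\Phi^{\mathsf T})\mathbf x}^2 .
\]
This instance is valid, so~\eqref{eq:acc} holds.

\paragraph{Selecting a record.}
The \emph{record} of a run lists the values $f_k-f_1$ and the coordinates of $X_k,G_k,\hat X,o$ in the Gram--Schmidt basis. Records lie in a bounded set that does not depend on $d$. Partition this set into finitely many pieces of diameter $\xi$. Some piece has probability at least $p(\xi)>0$, independently of $d$. Fix one record that occurs in this piece.

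Proposition~\ref{prop:core} gives this record a feasible $\Gamma_1$ with $4\Gamma_1(\hat X)>4S^2\eps^2$. Put $\Gamma=\frac12\Gamma_1+\zeta\Gamma_0$. For a small $\zeta>0$, independent of the record, $\Gamma$ is feasible and
\begin{equation}\label{eq:margin}
4\Gamma(o)\le\tfrac34\eps^2,\qquad4\Gamma(\hat X)\ge2S^2\eps^2,\qquad\Gamma(X_k)\ge\zeta'>0 .
\end{equation}
The constant $\zeta'$ is also independent of the record. This follows by Lagrange interpolation from $\mathsf p_k(-\mu)=1$ in~\eqref{eq:poly}.

\paragraph{Coupling two runs.}
Express $\Gamma$ in the basis of the record. With independent copies $\mathbf Z_0,\mathbf Z_1,\mathbf Z_2$ of the Gaussian matrix, perform two runs using
\[
\mathbf Z=\mathbf Z_0(I-2\Gamma)^{1/2}+\mathbf Z_1(2\Gamma)^{1/2},\qquad
\mathbf Z'=\mathbf Z_0(I-2\Gamma)^{1/2}+\mathbf Z_2(2\Gamma)^{1/2}.
\]
Each matrix has the original law, and they are independent and identically distributed given $\mathbf Z_0$. By Jensen's inequality, both records lie in the chosen piece with probability at least $p(\xi)^2$.

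Each column is orthogonalized against an independent subspace of bounded dimension. Hence $\Phi-\mathbf Z\to0$ and $\Phi'-\mathbf Z'\to0$ in probability as $d\to\infty$, and $\Phi^{\mathsf T}\Phi'-(I-2\Gamma)\to0$. Also, $\mathbf Z'-\mathbf Z(I-2\Gamma)$ is independent of the first run. Since $\norm{\mathbf j}\le R_0$, this gives $\Phi'^{\mathsf T}\mathbf j\to0$, and by symmetry $\Phi^{\mathsf T}\mathbf j'\to0$. These limits are uniform over algorithms. For large $d$, we can therefore fix an outcome with both records in the piece and all these errors below $\xi$.

Start the two runs at $-\Phi o$ and $-\Phi'o'$, which does not change their displacements. Their data are
\[
\bigl(\Phi X_k+\mathbf j_k,\ \ \Phi G_k+\mu\mathbf j_k,\ \ f_k-f_1+\tfrac\mu2\norm{\mathbf j_k}^2\bigr)
\]
and the primed analogue. The interpolation inequalities hold within each run. Across the runs, $I_{1/2+2m}$ equals the left side of~\eqref{eq:cross}, plus a nonnegative term from the quadratic part, plus $O(\xi)$. The implied constant does not depend on $d$. For small $\xi$, this is positive by~\eqref{eq:margin}.

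So both runs take place on one function in $\F(m,L)$, and both instances are valid. For small $\xi$, \eqref{eq:margin} shows that the initial points are within $\eps$, while the outputs are more than $S\eps$ apart. This contradicts stability and proves Theorem~\ref{thm:main}(b). \qed

\section{Concluding remarks}\label{sec:conc}

We determined the gradient complexity~\eqref{eq:main} of stable smooth optimization, up to constant factors, for $\log(1/\eps)\ge C\log^2\kappa$. The synthesis approach of~\cite{LS} fixes a constraint and bounds every LTI algorithm it can certify. Here stability itself forces a certificate to exist, so a bound on certificates becomes a bound on algorithms.

Several cases are not covered. The proof does not reach perturbations that are only polynomially small in $\kappa$, and we do not claim that the dependence on $S$ is sharp. It does not treat randomized algorithms or access to function values. For linear perturbations, it requires the algorithm to be coordinate-free.

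\end{document}
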